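\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{The Exact Worst-Case Annealed Entropy of Gap-Tolerant Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The annealed entropy of gap-tolerant classifiers is the logarithm of the expected number of ways to split a sample of size $\ell$ with margin $\Delta$. Mahoney and Narayanan bounded it independently of the dimension in order to learn from heavy-tailed data and with spectral kernels. In this paper, we determine how far their bounds can be improved. For every unbounded law of the norm of a data point in Hilbert space, we give the largest possible annealed entropy, including its leading constant, and construct a single distribution that attains it as $\ell\to\infty$. If only the second moment $r^2$ is known, the worst case is $(0.7609\ldots+o(1))\,r\sqrt\ell/\Delta$. In a ball of radius $R$, the growth function has order exactly $\ell^{\lfloor R^2/(4\Delta^2)\rfloor}$, so its degree is about a quarter of the VC dimension. Diffusion Maps attain the last two extremes, whereas features that decay as a power law have entropy at most a fractional power of $\ln\ell$. We also obtain bounds, tight up to constant factors, in Banach spaces of type $p$.
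\end{abstract}

\section{Introduction}

Heavy-tailed features and spectral embeddings can produce data whose dimension and radius are too large for VC bounds to be useful. Mahoney and Narayanan~\cite{MN} treated both settings by bounding the annealed entropy of gap-tolerant classifiers in terms of a moment of the norm. They gave no lower bounds for this entropy. In this paper, we construct the distributions that make it as large as possible, and we prove the sharper upper bounds that these distributions match.

\subsection{Overview of the problems}

A labeling $y\in\{\pm1\}^\ell$ of points $x_1,\dots,x_\ell$ is \emph{realized with margin $\Delta$} if there are $w$ with $\|w\|\le1$ and $b\in\R$ such that
\begin{equation}\label{eq:margin}
y_i(\ip{w}{x_i}+b)\ge\Delta\qquad(1\le i\le\ell).
\end{equation}
Let $N(x_1,\dots,x_\ell)$ be the number of such labelings. The annealed entropy of a distribution $P$ is $H_P(\ell)=\ln\E N(x_1,\dots,x_\ell)$, where the points are drawn independently from $P$. The central estimate of~\cite{MN} says that, in a Hilbert space,
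\begin{equation}\label{eq:MN}
\E\|x\|^2\le r^2\quad\Longrightarrow\quad H_P(\ell)\le\bigl(r\sqrt\ell/\Delta+1\bigr)\bigl(1+\ln(\ell+1)\bigr).
\end{equation}
Its proof allows arbitrary labels outside a ball of radius $R$. Inside the ball, it applies Sauer's lemma with the VC bound $\lfloor R^2/\Delta^2\rfloor+1$.

This raises three questions. How large can the entropy really be, for a given tail of $\|x\|$? Is anything lost in Sauer's lemma, given that the VC bound itself is tight? And do the two motivating models, power-law features and Diffusion Maps, have less entropy than general data?

\subsection{Summary of our main results}

The answer to the first question involves the function
\[
Z(t)=\max_{0\le m\le1}\Bigl(e^{-t(1-m)^2}+e^{-t(1+m)^2}\Bigr),\qquad Z(\infty)=1.
\]
Up to a linear term, $\ln Z$ is the free energy of the Curie--Weiss model. For a law $\nu$ on $[0,\infty)$, put
\[
F(\mu)=\ell\,\ln\E_{\rho\sim\nu}Z(\mu\Delta^2/\rho^2),\qquad
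\cE=\cE_\nu(\ell)=\inf_{\mu>0}\bigl(\mu+F(\mu)\bigr).
\]

\begin{theorem}[Arbitrary Tails]\label{thm:tail}
Fix $\Delta>0$ and any law $\nu$. Consider the distributions $P$ on Hilbert space under which $\|x\|$ has law $\nu$.
\begin{enumerate}
\item[(a)] Every such $P$ satisfies $H_P(\ell)\le\cE+2\ln(\cE+5)+2$ for all $\ell$.
\item[(b)] For every $\ell$, some such $P$ satisfies $H_P(\ell)\ge\cE-9\sqrt{\cE\,(2+\ln\ell)}$.
\item[(c)] If $\nu$ has unbounded support, then a single such $P$ satisfies $H_P(\ell)/\cE_\nu(\ell)\to1$ as $\ell\to\infty$.
\end{enumerate}
\end{theorem}

No moment or regularity assumption is made on $\nu$. Optimizing over $\nu$ gives the sharp form of~\eqref{eq:MN}.

\begin{theorem}[One Finite Moment]\label{thm:moment}
Fix $\gamma,r,\Delta>0$. Let $\kappa_\gamma=\max_{t>0}t^{\gamma/2}(Z(t)-1)$ and $C_\gamma=(1+2/\gamma)(\gamma\kappa_\gamma/2)^{2/(2+\gamma)}$. As $\ell\to\infty$,
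\[
\sup_{P:\ \E\|x\|^\gamma\le r^\gamma}H_P(\ell)=(C_\gamma+o(1))\bigl(\ell\,r^\gamma/\Delta^\gamma\bigr)^{2/(2+\gamma)}.
\]
In particular, $C_2=2t_*/\sqrt{1-t_*}=0.7609\ldots$, where $e^{t_*}=2(1-t_*)$.
\end{theorem}

Our next result answers the second question. Let $\Pi(\ell)$ be the largest value of $N$ on $\ell$ points in a ball of radius $R$, and let $h$ be the binary entropy in nats.

\begin{theorem}[Growth Function]\label{thm:growth}
Let $d=R^2/\Delta^2$ and $k=\lfloor d/4\rfloor$.
\begin{enumerate}
\item[(a)] For fixed $d$, $\Pi(\ell)=\Theta(\ell^k)$. If $d=4k\ge4$, then $\Pi(\ell)=2\binom\ell k+O(\ell^{k-1})$.
\item[(b)] If $\ell\ge\max(d,2)$ and $\beta\le1/2$ solves $4\beta(1-\beta)=d/\ell$, then $\ln\Pi(\ell)=\ell h(\beta)+O(\ln\ell)$, with an absolute implied constant.
\end{enumerate}
All the lower bounds hold for $\ell$ orthogonal vectors of length $R$.
\end{theorem}

Thus Sauer's lemma overestimates the degree by a factor of about four. The regular simplex, which is known to be extremal for shattering~\cite{HS}, is also extremal for counting, up to the stated errors. The integer part in (a) explains why Theorem~\ref{thm:tail}(c) excludes bounded laws: if $\nu$ is a point mass at $R$, then $\cE\sim(d/4)\ln\ell$.

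On the third question, the two models behave differently.

\begin{theorem}[Power-Law Features]\label{thm:cube}
Let $\alpha>1/2$, let $\Delta$ be sufficiently small in terms of $\alpha$, and let $\ell\ge\Delta^{-2}$. Over distributions whose $j$th coordinate is at most $j^{-\alpha}$ in magnitude for every $j$,
\[
\sup_PH_P(\ell)=\Theta_\alpha\Bigl(\min\bigl\{(\Delta^{-2}\ln\ell)^{1/(2\alpha)},\ \Delta^{-2/(2\alpha-1)}\bigr\}\Bigr).
\]
\end{theorem}

For this model,~\cite{MN} uses the bound $O(\Delta^{-1}\sqrt\ell\,\ln\ell)$.

Now let $W$ be a symmetric stochastic matrix on $n$ vertices, with eigenvalues $\lambda_i$ and orthonormal eigenvectors $\phi_i\in\R^n$. For an integer $s\ge1$, the Diffusion Map is $\Phi(v)=(\lambda_i^s\phi_i(v))_{i\le n}$. Let $P$ be the law of $\Phi(v)$ for a uniformly random vertex $v$.

\begin{theorem}[Spectral Kernels]\label{thm:spectral}
Fix $s\ge1$.
\begin{enumerate}
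\item[(a)] Let $W$ be the simple random walk on any vertex-transitive graph of degree $g\ge2$ with $n\ge\ell^2g^{2s+1}$. Put $R^2=\|\Phi(v)\|^2$ and $d=R^2/\Delta^2$. Then $H_P(\ell)=\lfloor d/4\rfloor\ln\ell+O_d(1)$.
\item[(b)] Fix $a>0$, and use the margin $\Delta=r/a$, where $r^2=\E\|\Phi-\E\Phi\|^2>0$. The supremum of $H_P(\ell)$ over irreducible $W$ is $(C_2+o(1))\,a\sqrt\ell$.
\end{enumerate}
\end{theorem}

\subsection{Summary of our main technical contribution}

The upper bounds in Hilbert space rest on a counting inequality that uses the norm of each point separately. It needs neither truncation nor the VC dimension.
\begin{itemize}
\item For fixed $b$ and any $\mu>0$, at most $e^{\mu}\prod_iZ(\mu\Delta^2/\|x_i\|^2)$ labelings satisfy~\eqref{eq:margin}. In particular, their number is at most $2^{\sqrt{\sum_i\|x_i\|^2}/\Delta}$, and equality can hold in this last bound. (See Lemma~\ref{lem:count} and Corollary~\ref{cor:count}.)
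\end{itemize}
We prove it by predicting the labels one at a time and summing a weight over all labelings, as in Kraft's inequality. The maximizer $m$ in the definition of $Z$ is the prediction that leaves the most freedom.

For the lower bounds, each point receives its own random direction. A common bias $b$ cannot supply the right value of $m$ to points of different norms. We therefore add a small shared component that depends on the norm. It gives each point its own effective bias at negligible cost.

\subsection{Outline of the paper}

Section~\ref{sec:prelim} contains preliminaries. Section~\ref{sec:hilbert} proves the five theorems above, and Section~\ref{sec:banach} treats Banach spaces. Sections~\ref{sec:disc} and~\ref{sec:concl} discuss earlier work and conclude. Appendix~\ref{sec:sparse} finds the sharp constant for the sparse model in the appendix of~\cite{MN}.

\section{Background and preliminaries}\label{sec:prelim}

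All spaces are real and separable, and Hilbert space is infinite-dimensional. A nonconstant labeling is realized exactly when the convex hulls of its two classes are at distance at least $2\Delta$. Hence $N$ is measurable, translation invariant, and at least $2$. We write $u_+=\max(u,0)$.

The following form of the ghost-sample argument shows how the entropy, with its leading constant, enters a generalization bound. The risk of a gap-tolerant classifier is the probability that $y(\ip wx+b)\le-\Delta$.

\begin{lemma}\label{lem:risk}
Draw $\ell$ independent labeled points with marginal $P$. The probability $\pi$ that some classifier satisfies~\eqref{eq:margin} and has risk above $\epsilon$ is at most $e^{H_P(\ell)}(1+\epsilon)^{-\ell}$.
\end{lemma}
\begin{proof}
Fix a set $I$ of indices. With probability at least $\pi$, such a classifier exists for the points outside $I$. Given those points, it errs on all points of $I$ with probability at least $\epsilon^{|I|}$. In that case the true labeling, flipped on $I$, is realized. Summing over $I$ gives $\E N\ge\pi(1+\epsilon)^\ell$.
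\end{proof}

We next collect the properties of $Z$.

\begin{lemma}\label{lem:Z}
For $t>0$, the maximizer $m(t)$ in the definition of $Z(t)$ is unique. It is $0$ for $t\le1/2$, and it is the positive root of $m=\tanh(2tm)$ otherwise. Put $c_y(t)=t(y-m(t))^2$ for $y=\pm1$.
\begin{enumerate}
\item[(a)] $Z$ is decreasing, log-convex and continuously differentiable, with $-tZ'(t)=\sum_yc_ye^{-c_y}$.
\item[(b)] $\max(2e^{-t},1+e^{-4t})\le Z(t)\le1+e^{-t}$, and $c_1(t)\le1$.
\item[(c)] $t(Z(t)-1)$ is nonincreasing on $[1/2,\infty)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function being maximized is $2e^{-t(1+m^2)}\cosh(2tm)$. Its logarithmic derivative in $m$ is $2t(\tanh(2tm)-m)$, so the description of $m(t)$ follows from the strict concavity of $\tanh$ on $[0,\infty)$.

Sums and maxima preserve log-convexity. Since the maximizer is unique, the envelope theorem gives the rest of (a). For (b), test $m=0$ and $m=1$, bound the two summands by $1$ and $e^{-t}$, and note that $1\le Z\le2e^{-c_1}$.

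The derivative in (c) is $\sum_y(1-c_y)e^{-c_y}-1\le\sum_y(1-c_y)_+-1$. This is at most $0$ because $c_1+c_{-1}\ge2t\ge1$.
\end{proof}

A point of norm zero corresponds to $t=\infty$, where we set $m=1$, $c_1=0$ and $c_{-1}=\infty$. Mixtures preserve log-convexity, so $F$ is convex. It is continuously differentiable because $tZ'(t)$ is bounded and continuous.

Finally, we will use Pajor's lemma~\cite{Pajor}: a family $Y\subseteq\{\pm1\}^\ell$ shatters at least $|Y|$ sets of coordinates.

\section{Gap-tolerant classifiers in Hilbert spaces}\label{sec:hilbert}

In this section, we first prove Theorem~\ref{thm:tail} in Sections~\ref{sec:upper} and~\ref{sec:lower}. We then treat the growth function in Section~\ref{sec:growth}, heavy-tailed data in Section~\ref{sec:heavy}, and spectral kernels in Section~\ref{sec:spectral}. By rescaling, we take $\Delta=1$ in the proofs of Theorems~\ref{thm:tail}--\ref{thm:growth}.

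\subsection{Upper bound on the annealed entropy in Hilbert spaces}\label{sec:upper}

Fix points $x_i$, real offsets $b_i$, and $\delta>0$. Let $Y$ be the set of labelings for which some $\|w\|\le1$ satisfies $y_i(\ip w{x_i}+b_i)\ge\delta$ for all $i$. For $y\in Y$, let $w_i$ be the vector of least norm satisfying the first $i$ of these inequalities, so that $w_0=0$ and $\|w_\ell\|\le1$. The prediction
\[
f_i=(\ip{w_{i-1}}{x_i}+b_i)/\delta
\]
depends on $y$ only through $y_1,\dots,y_{i-1}$.

\begin{lemma}[Counting; Upper bound; Hilbert Space]\label{lem:count}
For every $y\in Y$ and every $i$,
\begin{equation}\label{eq:step}
\delta^2(1-y_if_i)_+^2\le\|x_i\|^2\bigl(\|w_i\|^2-\|w_{i-1}\|^2\bigr).
\end{equation}
Consequently, $|Y|\le e^{\mu/\delta^2}\prod_iZ(\mu/\|x_i\|^2)$ for every $\mu>0$.
\end{lemma}
\begin{proof}
The vector $w_{i-1}$ is the projection of $0$ onto a closed convex set containing $w_i$. Hence $\|w_i-w_{i-1}\|^2\le\|w_i\|^2-\|w_{i-1}\|^2$. Also $y_i\ip{w_i-w_{i-1}}{x_i}\ge\delta(1-y_if_i)$. Cauchy--Schwarz gives~\eqref{eq:step}.

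Points with $x_i=0$ have at most one possible label and may be discarded. Put $t_i=\mu/\|x_i\|^2$, and give $y\in Y$ the weight $\prod_i\exp(-t_i(1-y_if_i)_+^2)$. By~\eqref{eq:step} and telescoping, each weight is at least $e^{-\mu/\delta^2}$. On the other hand,
\[
\sum_{y=\pm1}e^{-t(1-yf)_+^2}\le Z(t)\qquad\text{for all }f\in\R.
\]
For $|f|\le1$ this is the definition of $Z$, and for $|f|>1$ the sum is at most $1+e^{-4t}$. Summing out $y_\ell,y_{\ell-1},\dots,y_1$ in turn shows that the total weight is at most $\prod_iZ(t_i)$.
\end{proof}

\begin{corollary}\label{cor:count}
We have $\log_2|Y|\le\delta^{-1}(\sum_i\|x_i\|^2)^{1/2}$. Equality holds for orthogonal vectors of length $\delta\sqrt\ell$ and zero offsets.
\end{corollary}
\begin{proof}
For $t\le1/2$, $t\ln Z(t)=t(\ln2-t)\le(\ln2)^2/4$. For $t\ge1/2$, Lemma~\ref{lem:Z}(c) gives $t\ln Z(t)\le e^{-1/2}-1/2<(\ln2)^2/4$. Thus $\ln|Y|\le\mu/\delta^2+(\ln2)^2\sum_i\|x_i\|^2/(4\mu)$, and we minimize over $\mu$. The orthogonal vectors are shattered.
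\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}(a)]
It remains to account for the bias. Fix $\mu>0$, and put $A=\mu+F(\mu)$, $B=A+4$ and $\epsilon=1/B$. Note that $A/(1-2\epsilon)\le A+2$.

A bias with $|b|\le B$ can be rounded, with error at most $\epsilon$, to one of $\lceil B^2\rceil$ fixed values. By Lemma~\ref{lem:count} with $\delta=1-\epsilon$ and independence, the expected number of labelings for each value is at most $\exp(\mu/(1-\epsilon)^2+F(\mu))\le e^{A+2}$.

If $|b|>B$, every point of norm at most $B$ is labeled by the sign of $b$. The expected number of these labelings is at most $2(1+\theta)^\ell$, where $\theta=\nu(B,\infty)$. For $\rho>B$ we have $Z(\mu/\rho^2)\ge2e^{-\epsilon}\ge2-2\epsilon$. By concavity,
\[
A\ge F(\mu)\ge\ell\ln(1+(1-2\epsilon)\theta)\ge(1-2\epsilon)\,\ell\ln(1+\theta),
\]
so $(1+\theta)^\ell\le e^{A+2}$.

Altogether, $\E N\le(B^2+3)e^{A+2}\le(A+5)^2e^{A+2}$. Take the infimum over $\mu$.
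\end{proof}

\subsection{Lower bound on the annealed entropy in Hilbert spaces}\label{sec:lower}

We first count labelings of small quadratic cost, and then construct data on which they are realized. Write $L=2+\ln\ell$ and $D=\sqrt{L\cE}$.

\begin{lemma}[Counting; Lower bound]\label{lem:tilt}
Suppose that $\cE\ge L$. There is $\mu\ge12$ with the following property. If $\rho_1,\dots,\rho_\ell$ are independent with law $\nu$ and $m_i=m(\mu/\rho_i^2)$, then the expected number of labelings satisfying
\begin{equation}\label{eq:cost}
\sum_i\frac{(y_i-m_i)^2}{\rho_i^2}\le1-\frac2{\sqrt\mu}
\end{equation}
is at least $\frac12e^{\cE-8D}$. Here $0/0=0$ and $4/0=\infty$.

The same holds if $m(t)$ is replaced by $1$ and, in the definition of $\cE$, $Z(t)$ is replaced by $1+e^{-4t}$.
\end{lemma}
\begin{proof}
For $\mu>0$, let $Q$ be the law on pairs $(\rho,y)$ proportional to $e^{-c}\,\nu(d\rho)$, where $c=c_y(\mu/\rho^2)$. Its normalizing constant is $e^{F(\mu)/\ell}\ge1$. Let $S$ be the sum of $c$ over $\ell$ pairs, so that $S/\mu$ is the left side of~\eqref{eq:cost}.

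By Lemma~\ref{lem:Z}(a), the mean of $S$ under $Q^\ell$ is $M=-\mu F'(\mu)$. This is a bounded, continuous, nonnegative function of $\mu$. We can therefore choose $\mu$ with $\mu=M+6D$, and then $\mu\ge12$. By convexity, for every $u>0$,
\[
u+F(u)\ge F(\mu)+M+u(1-M/\mu)\ge M.
\]
Hence $M\le\cE$ and $\mu\le7\cE\le4D^2$.

Splitting according to whether $c\le L$, and using that $c^2e^{-c}$ decreases for $c\ge2$, we get
\[
\operatorname{Var}S\le\ell\,\E_Qc^2\le LM+2\ell L^2e^{-L}\le2D^2.
\]
So the event $|S-M|\le2D$ has $Q^\ell$-probability at least $1/2$. On this event, $S\le\mu-4D\le\mu-2\sqrt\mu$, which is~\eqref{eq:cost}. Under $\nu^\ell$, the expected number of labelings in the event is
\[
e^{F(\mu)}\,\E_{Q^\ell}\bigl[e^S\mathbf 1\{|S-M|\le2D\}\bigr]\ge\tfrac12e^{F(\mu)+\mu-8D}\ge\tfrac12e^{\cE-8D}.
\]

We used only $Z=\sum_ye^{-c_y}\ge1$ and Lemma~\ref{lem:Z}(a). Both also hold in the second version.
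\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}(b)]
The claim is trivial if $\cE<L$. Otherwise, take $\mu$ from Lemma~\ref{lem:tilt} and orthonormal vectors $e_0,\dots,e_{\ell^2}$. Draw $\rho$ from $\nu$ and, independently, $u$ uniformly from $e_1,\dots,e_{\ell^2}$. With $m=m(\mu/\rho^2)$, set
\[
x=\sigma u-\mu^{1/4}(1-m)e_0,\qquad\sigma^2=\rho^2-\sqrt\mu\,(1-m)^2.
\]
Since $c_1\le1$, we have $\sigma^2\ge(1-\mu^{-1/2})\rho^2$. Thus $x$ is well defined and $\|x\|=\rho$.

With probability at least $1/2$, independently of the norms, the sampled directions $u_i$ are distinct. In that case, for $y$ satisfying~\eqref{eq:cost}, take $b=1$ and
\[
w=\mu^{-1/4}e_0+\sum_{i:\rho_i>0}\frac{y_i-m_i}{\sigma_i}\,u_i.
\]
Then $\ip w{x_i}+b=y_i$ for all $i$, and
\[
\|w\|^2\le\mu^{-1/2}+\frac{1-2\mu^{-1/2}}{1-\mu^{-1/2}}\le1.
\]
Therefore $H_P(\ell)\ge\cE-8D-\ln4\ge\cE-9D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}(c)]
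Let $G(\mu)=\E Z(\mu/\rho^2)-1$. Since $G(\mu)\to0$ as $\mu\to\infty$, we have $\cE=o(\ell)$. For every $R$, Lemma~\ref{lem:Z}(b) gives
\begin{equation}\label{eq:G}
G(\mu)\ge\nu[R,\infty)\,e^{-4\mu/R^2}>0.
\end{equation}
Thus $F(\mu)\ge\frac12\nu[R,\infty)\sqrt\ell$ whenever $\mu\le R^2(\ln\ell)/8$. As $R$ is arbitrary, $\cE/\ln\ell\to\infty$.

We next show that small norms can be ignored. For fixed $J$, replacing $\rho$ by $\rho\mathbf 1\{\rho\ge J\}$ lowers $G(\mu)$ by at most $e^{-\mu/J^2}$. By~\eqref{eq:G} with $R=3J$, this is $o(G(\mu))$ as $\mu\to\infty$. Bounded values of $\mu$ make $F$ of order $\ell$, both before and after the replacement, so they do not affect the infimum for large $\ell$. The replacement therefore changes $\cE$ by a factor $1-o(1)$.

For an integer $J\ge5$, put $\tau_J=\sum_{j\ge J}j^{-3/2}<1$, and define $\rho^{(J)}\ge0$ by
\[
(\rho^{(J)})^2=(1-\tau_J)(j^2-j^{3/2})\mathbf 1\{j\ge J\},\qquad j=\lfloor\rho\rfloor.
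\]
Then $\rho\ge\rho^{(J)}\ge\theta_J\,\rho\mathbf 1\{\rho\ge J\}$ for some constants $\theta_J\to1$. Multiplying all norms by $\theta\le1$ multiplies $\cE$ by at least $\theta^2$. Hence we can choose $J(\ell)\to\infty$ so slowly that the value of $\cE$ for $\rho^{(J(\ell))}$ is $(1-o(1))\cE_\nu(\ell)$.

We now define $P$. For each $j\ge0$, reserve a vector $e_j$ and a nonempty finite set $U_j$, with all these vectors orthonormal. Require $|U_j|\ge\ell^2$ for each of the finitely many $\ell$ with $J(\ell)\le j$. Draw $\rho\sim\nu$, put $j=\lfloor\rho\rfloor$, draw $u$ uniformly from $U_j$, and set
\[
x=\sigma u+j^{3/4}e_j,\qquad\sigma^2=\rho^2-j^{3/2}.
\]

Given a large $\ell$, let $J=J(\ell)$ and apply Lemma~\ref{lem:tilt} to the law of $\rho^{(J)}$. The resulting $m_i$ is a function $m_{[j_i]}$ of $j_i$ alone. Given the norms, the directions $u_i$ with $j_i\ge J$ are distinct with probability at least $1/2$. In that case each labeling counted by the lemma is realized by $b=1$ and
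\[
w=-\sum_{j\ge J}(1-m_{[j]})j^{-3/4}e_j+\sum_{i:j_i\ge J}\frac{y_i-m_i}{\sigma_i}\,u_i.
\]
Indeed, $\ip w{x_i}+1=y_i$ and $\|w\|^2\le\tau_J+(1-\tau_J)$. Since $\cE/\ln\ell\to\infty$, it follows that $H_P(\ell)\ge(1-o(1))\cE_\nu(\ell)$. Part (a) gives the reverse inequality.
\end{proof}

\subsection{Bounds on the growth function: proof of Theorem~\ref{thm:growth}}\label{sec:growth}

\begin{proof}
Center the ball at the origin. A nonconstant labeling then requires $|b|\le R=\sqrt d$.

\emph{Lower bounds.} Let the $x_i$ be orthogonal of length $R$. Let $y$ have $j$ positive entries and average $\bar y$. Take $b=\bar y$ and $w=d^{-1}\sum_i(y_i-\bar y)x_i$. Then $\ip w{x_i}+b=y_i$ and $\|w\|^2=4j(\ell-j)/(\ell d)$. So all labelings with $j\in\{k,\ell-k\}$ are realized, as are those with $j=\lfloor\beta\ell\rfloor$ in (b). Together with Stirling's formula, this gives all the lower bounds.

\emph{Upper bound in (b).} Choose $t$ with $m(t)=1-2\beta$. Since $m=\tanh(2tm)$, the probabilities $e^{-c_y}/Z$ equal $1-\beta$ and $\beta$. Computing their entropy gives $\ln Z(t)=h(\beta)-4t\beta(1-\beta)$, that is,
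\[
td+\ell\ln Z(t)=\ell h(\beta).
\]
Round $b$ to one of $O(\ell^{3/2})$ values with error at most $1/(4\ell)$. Apply Lemma~\ref{lem:count} with $\mu=td$ and $\delta=1-1/(4\ell)$. Each value accounts for at most $\exp(\ell h(\beta)/\delta^2)=O(e^{\ell h(\beta)})$ labelings.

\emph{The degree in (a).} Fix a small $\eta>0$, round $b$ to one of $O(1)$ values with error at most $\eta$, and put $\delta=1-\eta$. For each rounded value, summing~\eqref{eq:step} gives
\begin{equation}\label{eq:budget}
d\,\|w_{i-1}\|^2+\delta^2\sum_{j\ge i}(1-y_jf_j)_+^2\le d\qquad\text{for every }i.
\end{equation}
Call step $i$ \emph{open} if $|f_i|<1-\eta$, and a \emph{surprise} if $y_if_i\le-(1-\eta)$. At all other steps, $y_i$ is the sign of $f_i$.

An open step contributes at least $\eta^2$ to the sum in~\eqref{eq:budget}, whichever label it has. There are thus at most $d/(\delta\eta)^2$ open steps. A labeling can be reconstructed from left to right from the positions of its surprises and the list of its labels at open steps. The positions of the open steps need not be recorded, because $f_i$ is determined by the earlier labels. Hence only $O(\ell^j)$ labelings have at most $j$ surprises.

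A surprise contributes at least $(2-\eta)^2$. For small $\eta$ we have $(k+1)\delta^2(2-\eta)^2>d$, so there are at most $k$ surprises. This proves $\Pi(\ell)=O(\ell^k)$.

\emph{The leading term when $d=4k$.} Fix $\epsilon\in(0,1)$ with $(1-\epsilon)^2(k(2-\epsilon)^2+1)>4k$.

If $\bigl||b|-1\bigr|\le\epsilon$, round $b$ to $\pm1$ and take $\eta=\epsilon$. By~\eqref{eq:budget}, a labeling with $k$ surprises has no further step with $y_if_i\le0$. It is therefore determined by the positions of the surprises alone. These biases account for at most $2\binom\ell k+O(\ell^{k-1})$ labelings.

If $\bigl||b|-1\bigr|>\epsilon$, use a much smaller $\eta$. Suppose there are $k$ surprises, and apply~\eqref{eq:budget} at the first of them. It gives
\[
4k\|w_{i-1}\|^2+\delta^2(1+|f_i|)^2\le4+O_k(\eta).
\]
As $|f_i|\ge1-\eta$, this forces $\|w_{i-1}\|=O_k(\sqrt\eta)$ and $|f_i|=1+O_k(\eta)$. By the definition of $f_i$, we get $|b|=1+O_k(\sqrt\eta)$, a contradiction for small $\eta$. So these biases account for only $O(\ell^{k-1})$ labelings.
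\end{proof}

\subsection{Heavy-tailed data: proofs of Theorems~\ref{thm:moment} and~\ref{thm:cube}}\label{sec:heavy}

\begin{proof}[Proof of Theorem~\ref{thm:moment}]
By Lemma~\ref{lem:Z}(b), the maximum $\kappa_\gamma$ is attained at some $t_\gamma\in(0,\infty)$. Since $Z(t)-1\le\kappa_\gamma t^{-\gamma/2}$, the moment assumption gives
\[
\mu+F(\mu)\le U(\mu):=\mu+\kappa_\gamma\ell r^\gamma\mu^{-\gamma/2}.
\]
The minimum of $U$ is $C_\gamma(\ell r^\gamma)^{2/(2+\gamma)}$, attained at $\mu_*=(\gamma\kappa_\gamma\ell r^\gamma/2)^{2/(2+\gamma)}$. The upper bound follows from Theorem~\ref{thm:tail}(a).

For the lower bound, put $R^2=\mu_*/t_\gamma$ and $\theta=(r/R)^\gamma$, so that $\theta\to0$ as $\ell\to\infty$. Let $\nu$ give mass $\theta$ to $R$ and the rest to $0$. Its $\gamma$th moment is $r^\gamma$, and
\[
\mu+F(\mu)\ge(1-\theta)V(\mu),\qquad V(\mu):=\mu+\ell\theta\bigl(Z(\mu/R^2)-1\bigr).
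\]
The function $V$ is convex and differentiable. It lies below $U$ and touches it at $\mu_*$. Thus $V'(\mu_*)=U'(\mu_*)=0$, and $\min V=\min U$. So $\cE\ge(1-\theta)\min U$, and Theorem~\ref{thm:tail}(b) applies.

Finally, Lemma~\ref{lem:Z}(c) shows that $\kappa_2=\max_{0<t\le1/2}t(2e^{-t}-1)$. The maximum is at $t_*=0.3149\ldots$ and equals $t_*^2/(1-t_*)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cube}]
All implied constants depend only on $\alpha$.

\emph{Upper bound.} Fix an integer $n\ge1$, and put $s_j=\max(1,n/j)^\alpha$. The image of the unit ball of $\R^n$ under $\operatorname{diag}(s_j)$ contains that ball. By comparing volumes, it has a $1$-net of size at most $3^n\prod_js_j\le(3e^\alpha)^n$. So every $w$ with $\|w\|\le1$ can be written as $w^0+v$, where $w^0$ belongs to a fixed set of size $e^{O(n)}$ and $\sum_js_j^2v_j^2\le2$.

For a data point $x$, we have $\ip vx=\ip{w'}{x'}$, where $w'_j=s_jv_j/\sqrt2$ and $x'_j=\sqrt2\,x_j/s_j$. Here $\|w'\|\le1$ and
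\[
\|x'\|^2\le R^2:=\frac{4\alpha}{2\alpha-1}\,n^{1-2\alpha}.
\]
For nonconstant labelings, round $b$ to one of $O(1/\Delta)$ values with error at most $\Delta/2$. For each $w^0$ and each rounded $b$, apply Lemma~\ref{lem:count} to the transformed sample, with offsets $\ip{w^0}{x}+b$, $\delta=\Delta/2$ and $\mu=R^2\ln\ell$. Since $Z(\ln\ell)^\ell\le e$, we obtain
\[
\ln N=O\bigl(n+\ln(1/\Delta)+n^{1-2\alpha}\Delta^{-2}\ln\ell\bigr).
\]
Taking $n=\lceil(\Delta^{-2}\ln\ell)^{1/(2\alpha)}\rceil$ gives the first term of the minimum. Taking $n$ to be a large multiple of $\Delta^{-2/(2\alpha-1)}$ makes $R<\Delta/2$. The offsets then determine all the labels, so $\ln N=O(n+\ln(1/\Delta))$. This gives the second term.

\emph{Lower bound.} Take integers $1\le k\le M\le\ell$ with $M\ge6$, and let $n=\lceil64k\ln M\rceil$. Set $x=n^{-\alpha}\xi$, where $\xi$ is uniform on $\{\pm1\}^n$ with probability $M/\ell$ and is $0$ otherwise.

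Fix a set $I$ of $k$ sample indices, condition on these points being nonzero, and put $v=\sum_{i\in I}\xi_i$. A sum of at most $kn$ independent signs exceeds $n/4$ with probability at most $e^{-n/(32k)}\le M^{-2}$. Hence, with probability at least $1-(2k+M)/M^2\ge1/2$,
\[
|\ip v{\xi_i}-n|\le n/4\quad(i\in I),\qquad\ip v{\xi_i}\le n/4\quad(i\notin I).
\]
Then $\|v\|^2\le5kn/4$, and $I$ is separated from its complement with margin at least $n^{1/2-\alpha}/\sqrt{20k}$. This is at least $\Delta$ provided that
\begin{equation}\label{eq:cube}
k^{2\alpha}(\ln M)^{2\alpha-1}\Delta^2\le65^{1-2\alpha}/20.
\end{equation}
Under this condition, $\E N\ge\frac12\binom\ell k(M/\ell)^k\ge\frac12(M/k)^k$.

Choose the largest $M\le\ell$ for which~\eqref{eq:cube} holds with $k=1$, and then the largest $k$ for which it holds. For small $\Delta$, we have $M\ge\Delta^{-2}$ and $k\le\Delta^{-1/\alpha}\le M^{1/(2\alpha)}$. Therefore
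\[
H_P(\ell)=\Omega(k\ln M)=\Omega\bigl((\Delta^{-2}\ln M)^{1/(2\alpha)}\bigr).
\]
Since $\ln M=\Theta(\min\{\ln\ell,\Delta^{-2/(2\alpha-1)}\})$, this is the stated bound.
\end{proof}

\subsection{Spectral kernels: proof of Theorem~\ref{thm:spectral}}\label{sec:spectral}

\begin{proof}
We have $\ip{\Phi(u)}{\Phi(v)}=W^{2s}(u,v)$.

(a) A ball of radius $2s$ in the graph has at most $g^{2s+1}$ vertices. So, with probability at least $1/2$, the sampled vertices are pairwise at distance greater than $2s$. Their images are then orthogonal vectors of length $R$. Both bounds now follow from Theorem~\ref{thm:growth}(a).

(b) The upper bound follows from Theorem~\ref{thm:moment} and translation invariance.

For the lower bound, fix $a'<a$. The proof of Theorem~\ref{thm:moment} gives a finitely supported distribution with second moment $a'^2$ and entropy $(C_2-o(1))a'\sqrt\ell$ at margin $1$. The entropy and the moment are continuous in the weights. We may thus assume that the distribution is uniform on a list $x_1,\dots,x_n$, with repetitions, and has variance at most $a^2$.

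Let $K$ be the Gram matrix of the centered points, so that $K\mathbf 1=0$. Put
\[
W=\mathbf 1\mathbf 1^{\top}/n+\epsilon K^{1/(2s)}.
\]
For small $\epsilon>0$, this is a symmetric stochastic matrix with positive entries. Moreover, $W^{2s}=\mathbf 1\mathbf 1^{\top}/n+\epsilon^{2s}K$, so $\|\Phi(u)-\Phi(v)\|=\epsilon^s\|x_u-x_v\|$. It follows that $r/a\le\epsilon^s$. The entropy of $\Phi$ at margin $r/a$ is therefore at least that of the list at margin $1$. Let $a'\to a$.
\end{proof}

\section{Gap-tolerant classifiers in Banach spaces}\label{sec:banach}

In this section, we prove a version of Theorem~\ref{thm:tail}, up to constant factors, for more general norms. The vector $w$ in~\eqref{eq:margin} now lies in the dual unit ball. A space has type $p\in(1,2]$ with constant $T$ if $\E\|\sum_i\epsilon_iv_i\|^p\le T^p\sum_i\|v_i\|^p$ for all finite sequences $v_i$, where the $\epsilon_i$ are independent uniform signs. The sequence space $\ell_p$ has $T=1$. Put $q=p/(p-1)$ and
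\[
\cE_q=\inf_{\mu>0}\Bigl(\mu+\ell\ln\bigl(1+\E_{\rho\sim\nu}e^{-\mu(2\Delta/\rho)^q}\bigr)\Bigr).
\]

\begin{theorem}[Annealed entropy; Upper and lower bounds; Banach Space]\label{thm:banach}
In a space of type $p$ with constant $T$, every $P$ with norm law $\nu$ satisfies
\[
H_P(\ell)\le2(2T)^q\,\cE_q+\ln(\ell+1).
\]
For every $\nu$ and $\ell$, some $P$ on $\ell_p$ with norm law $\nu$ satisfies $H_P(\ell)\ge\cE_q-9\sqrt{\cE_q(2+\ln\ell)}$.
\end{theorem}
\begin{proof}
Take $\Delta=1$ and put $K=2(2T)^q$. Suppose $z_1,\dots,z_n$ are shattered and are listed by increasing norm. For all signs $\epsilon_i$, some $\|w\|\le1$ has $\epsilon_i\ip w{z_{2i}-z_{2i-1}}\ge2$ for every $i\le n/2$. With $a_i=\|z_{2i}\|^{-q}$, this gives
\[
2\sum_ia_i\le\E\Bigl\|\sum_i\epsilon_ia_i(z_{2i}-z_{2i-1})\Bigr\|\le2T\Bigl(\sum_ia_i\Bigr)^{1/p}.
\]
So $\sum_ia_i\le T^q$, and hence $\sum_{i\ge2}(2/\|z_i\|)^q\le K$.

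Thus every shattered subset of the sample is obtained by adding at most one point to a set $I$ with $\sum_{i\in I}(2/\|x_i\|)^q\le K$. By Pajor's lemma, for every $\mu>0$,
\[
N\le(\ell+1)\,e^{K\mu}\prod_i\bigl(1+e^{-\mu(2/\|x_i\|)^q}\bigr).
\]
Taking expectations proves the upper bound.

For the lower bound, we may assume $\cE_q\ge2+\ln\ell$. Let $x=\rho u$, where $u$ is uniform on $\ell^2$ coordinate vectors and independent of $\rho$. With probability at least $1/2$, the sampled directions are distinct. Then $b=1$ and the functional with values $(y_i-1)/\rho_i$ on the $u_i$ realize every $y$ with $\sum_{i:y_i=-1}(2/\rho_i)^q\le1$. Apply the second version of Lemma~\ref{lem:tilt} to the law of $2(\rho/2)^{q/2}$, and conclude as in Theorem~\ref{thm:tail}(b).
\end{proof}

Suppose now that $p,T,\gamma,r,\Delta$ are fixed and $\E\|x\|^\gamma\le r^\gamma$. The bound $e^{-u}=O(u^{-\gamma/q})$ gives $\cE_q=O(\ell^{q/(q+\gamma)})$. The law with mass $(r/R)^\gamma$ at $R=\ell^{1/(q+\gamma)}$ and the rest at $0$ attains this order, as one sees by considering $\mu\le R^q$ and $\mu>R^q$ separately. So the exponent of $\ell$ in the Banach space bound of~\cite{MN} is optimal, and its logarithmic factor can be removed.

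\section{Discussion}\label{sec:disc}

We now compare these results with the closest work we know of and credit the tools that we have borrowed.
\begin{itemize}
\item The VC bound for margin classifiers is due to Vapnik~\cite{Vapnik}, with a complete proof by Hush and Scovel~\cite{HS}. Through Sauer's lemma it gives $\Pi(\ell)=O(\ell^{\lfloor d\rfloor+1})$. Zhang's covering bounds~\cite{Zhang} give $\ell^{O(d)}$. We know of no earlier determination of the degree of $\Pi$, or of the leading constant of the worst-case annealed entropy. Shattering arguments can give the right order, as Section~\ref{sec:banach} shows, but those used there lose the constant.

\item Inequality~\eqref{eq:step} is a standard progress estimate in online learning; see Li and Long~\cite{LL} and Crammer et al.~\cite{PA}. Encoding a labeling by the positions of an online learner's mistakes is also standard~\cite{BPS}, and Lemma~\ref{lem:tilt} uses Cram\'er's change of measure. What we add is the weighting that produces $Z$, the distinction between open steps and surprises, and the matching constructions.

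\item Hanneke and Kontorovich~\cite{HK} bound the number of $j$-point deletions that make the homogeneous maximum margin classifier keep margin $\Delta$ while erring on every deleted point. Their bound, $e^{8d+2j}$, also charges information to the movement of a separator. Lemma~\ref{lem:risk} is in the spirit of their ghost-sample identity. They, and Larsen and Schalburg~\cite{LS}, obtain risk bounds in terms of a radius, up to universal constants. Our count covers all realizable labelings and all tails.

\item Sabato, Srebro and Tishby~\cite{SST} characterize the sample complexity of large-margin learning for a family of sub-Gaussian distributions. Rotondo, Pastore and Gherardi~\cite{RPG} use statistical mechanics to study the entropy of margin classifiers on isotropic random data. Both concern particular families of distributions, whereas we solve an extremal problem.

\item The upper bound in Theorem~\ref{thm:cube} follows the idea of Williamson, Smola and Sch\"olkopf~\cite{WSS} of factoring a box of features through a diagonal operator. The connection between Rademacher type and shattering goes back to Gurvits~\cite{Gurvits}; see also~\cite{MN,ALMW}.
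\end{itemize}

\section{Conclusion}\label{sec:concl}

The bound~\eqref{eq:MN} can be lowered to $(0.7609\ldots+o(1))\,r\sqrt\ell/\Delta$ and no further, even for Diffusion Maps. This is one instance of a formula that gives the worst-case annealed entropy for every unbounded tail. For bounded data the growth function has about a quarter of the degree that the VC dimension suggests, and for power-law features the entropy is smaller still. Our lower bounds limit what can be obtained by estimating the annealed entropy. They are not lower bounds on the risk of a particular learning algorithm. The sharp constants in Banach spaces remain open.

\appendix
\section{Ordinary hyperplanes with sparse heavy-tailed data}\label{sec:sparse}

In the model of the appendix of~\cite{MN}, the $j$th coordinate is nonzero with probability $p_j\le Cj^{-\alpha}$, where $\alpha>1$. No margin is required, so here $N$ counts the labelings with $y_i(\ip w{x_i}+b)>0$ for all $i$. The bound given there is $O(\ell^{1/\alpha}\ln\ell)$.

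\begin{theorem}[Sparse Data]
Over all such distributions, in all finite dimensions,
\[
\sup_PH_P(\ell)=\Bigl(\frac{\pi}{\sin(\pi/\alpha)}+o(1)\Bigr)(C\ell)^{1/\alpha}.
\]
\end{theorem}
\begin{proof}
By perturbing and rescaling, we may take $b=\pm1$. A set shattered with fixed $b$ is linearly independent. Indeed, a nontrivial relation $\sum_ia_ix_i=0$ would make $\sum_ia_i(\ip w{x_i}+b)$ independent of $w$, whereas shattering gives this sum both signs.

A linearly independent set has a nonzero maximal minor. Its points can therefore be matched to distinct coordinates in which they are nonzero. Write $(\ell)_k=\ell(\ell-1)\cdots(\ell-k+1)$. Pajor's lemma and a count of these matchings, by their sets $I$ of coordinates, give
\[
\E N\le2\sum_I(\ell)_{|I|}\prod_{j\in I}p_j\le2\prod_j(1+\ell p_j).
\]
The upper bound follows from $\int_0^\infty\ln(1+C\ell u^{-\alpha})\,du=(C\ell)^{1/\alpha}\pi/\sin(\pi/\alpha)$.

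For the lower bound, fix $j_0$ with $\sum_{j\ge j_0}Cj^{-\alpha}\le1$. For $j_0\le j\le\ell$, let $x=\xi e_j$ with probability $p_j=Cj^{-\alpha}$, where $\xi$ is uniform on $[1,2]$. Otherwise let $x=0$. Then $A=\sum_j\ln(1+\ell p_j)$ is asymptotic to the integral above.

Suppose $n_j$ sample points fall on axis $j$. With $b=1$, a threshold can be chosen separately on each axis, so $N\ge\prod_j(1+n_j)$ almost surely. Hence
\[
\E N\ge\sum_I(\ell)_{|I|}\prod_{j\in I}p_j=e^A\,\E_I\bigl[(\ell)_{|I|}/\ell^{|I|}\bigr],
\]
where the random set $I$ contains each $j$ independently with probability $\ell p_j/(1+\ell p_j)$. Since $\E|I|\le A=o(\ell)$, Markov's inequality bounds the last expectation below by $\frac12(1-2A/\ell)^{2A}=e^{-o(A)}$.
\end{proof}

\end{document}
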